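# Beating Random Selection with Data Shapley: Swaps and Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Keeping the training points with the largest Data Shapley values can do worse than choosing at random, and existing guarantees rely on structural assumptions about the utility function. We ask whether some other use of the same values is *safe*, in the sense that it never loses to random selection in expectation, and how much a safe rule can gain.

For real-valued utilities and a fixed budget, only random selection is safe. On average over budgets, we find all safe rules and show that one of them is best on every utility: shuffle the data, then swap the first and last points if their values are out of order. Its gain is exactly half the Gini mean difference of the Shapley values.

For utilities in $[0,1]$, a rule that shuffles and then cuts the data gains at least one eighth of the squared norm of the centered Shapley vector. Together, the two rules come within a universal constant factor of every safe rule on every such utility. We also determine the minimax guarantee exactly, and show that Beta(2,2) Shapley turns the quadratic guarantee into a nearly linear one, which is optimal among semivalues.

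## 1. Introduction

**Data Shapley and data selection.** Data Shapley (Ghorbani & Zou, 2019; Jia et al., 2019) scores each training point by its average marginal contribution to a utility such as validation accuracy. The scores are commonly evaluated through a selection curve. For each budget $k$, one trains on the $k$ highest-scoring points and compares the result with a random subset of size $k$.

**Is it better than random?** Wang et al. (2024) showed that, for unrestricted utilities, no test based on Shapley values compares two given datasets better than a coin flip in the worst case. They also showed that top-$k$ selection is optimal for *monotonically transformed modular* (MTM) utilities. Later positive results assume bounded curvature (Chi et al., 2025) or marginal contributions of consistent sign (Tian et al., 2026).

**Motivation.** The impossibility theorem concerns one fixed pair of datasets. A selection curve involves every budget, and a selection rule may randomize. This leaves a basic question open:

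> *Can Shapley values be used in a way that never loses to random selection, whatever the utility? If so, how much can be gained?*

To our knowledge, this question has not been studied. We answer it in three parts.

**All safe rules, and the best one.** For real-valued utilities, a safe rule can improve on random selection if and only if every budget has positive weight (Theorem 3). With equal weights, a single compare-and-swap is the best safe rule on every utility (Theorem 4).

**The optimal gain for bounded utilities.** Let $\phi^\circ$ be the centered Shapley vector. For utilities in $[0,1]$, we give a random ranking that always gains at least $\|\phi^\circ\|^2/8$ (Theorem 5). Combined with the swap, it is optimal up to a constant factor on each individual utility (Theorem 6). We also solve the minimax problem exactly, and show that its sharp constant for small scores is $1/4$ (Theorem 7).

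**A semivalue that guarantees more.** Beta(2,2) Shapley values of small centered norm $\eta$ guarantee a gain of order $\eta/\sqrt{\log(1/\eta)}$. No semivalue achieves a better order (Theorem 8).

## 2. Background

**Utility functions.** Let $N=\{1,\dots,n\}$ with $n\ge3$. A utility is a function $v:2^N\to\mathbb R$ with $v(\varnothing)=0$. We call it *bounded* if its values lie in $[0,1]$. It is MTM if $v(S)=f(w_0+\sum_{i\in S}w_i)$ for a nondecreasing $f$.

**Notations.** For $x\in\mathbb R^n$, let $x[S]=\sum_{i\in S}x_i$ and $\bar x(S)=x[S]/|S|$. We call $x$ *centered* if $x[N]=0$, and write $x^\circ=x-\bar x(N)\mathbf 1$. The norm $\|\cdot\|$ is Euclidean. For real $t$, let $t_+=\max(t,0)$ and $t_-=(-t)_+$. Budgets $k$ range over $1,\dots,n-1$, and $\mathbb E_k$ averages over the subsets of size $k$. The letters $c$ and $C$ denote positive universal constants.

**Semivalues and Data Shapley.** A semivalue has the form
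$$\psi_i(v)=\sum_{S\subseteq N\setminus i}p_{|S|}\,\big(v(S\cup i)-v(S)\big),\qquad p_j\ge0,\quad\sum_j\tbinom{n-1}{j}p_j=1 .$$
The Shapley value $\phi$ has $p_j=j!\,(n-1-j)!/n!$ and satisfies $\sum_i\phi_i(v)=v(N)$.

**Data selection.** A *selection* specifies, for each $k$, a probability distribution on the subsets of size $k$. We describe it by its density $d$ with respect to the uniform distribution, so $d\ge0$ and $\mathbb E_kd=1$. Random selection is $d\equiv1$. The prefixes of any random ranking form a selection.

Given a probability distribution $\mu$ on budgets, the advantage over random selection is
$$\operatorname{Gain}(d,v)=\sum_k\mu_k\,\mathbb E_k[(d-1)v].$$
Except in Theorem 3, we take $\mu_k=1/(n-1)$. The gain is then the signed area between the expected selection curve and the random baseline. It is at most the *headroom*
$$H(v)=\frac1{n-1}\sum_k\Big(\max_{|S|=k}v(S)-\mathbb E_kv\Big).$$

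## 3. Can Data Shapley Be Used Without Ever Losing to Random Selection?

### 3.1 A Framework for Safe Selection

As in the testing framework of Wang et al. (2024), the practitioner sees the Shapley vector and nothing else.

**Definition 1.** A *Shapley-based rule* assigns a selection $d_s$ to each $s\in\mathbb R^n$. It is *safe* on a class of utilities if $\operatorname{Gain}(d_{\phi(v)},v)\ge0$ for every $v$ in the class.

For centered $u$ and $|S|=k$, define
$$\ell_u(S)=\bar u(S)-\bar u(N\setminus S)=\frac{n\,u[S]}{k(n-k)} .$$
Note that $\mathbb E_k\ell_u=0$. The next lemma restates the known formula for the difference of two values (see Jia et al., 2019, for the Shapley case).

**Lemma 2.** For a semivalue $\psi$, put $\gamma_k=\binom{n-2}{k-1}(p_{k-1}+p_k)$. Then $\sum_k\gamma_k=1$, and for every centered $u$,
$$\langle u,\psi(v)\rangle=(n-1)\sum_k\gamma_k\,\mathbb E_k[\ell_uv].$$
In particular, $\langle u,\phi(v)\rangle=\sum_k\mathbb E_k[\ell_uv]$.

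### 3.2 Analysis

**Theorem 3.** Fix any budget distribution $\mu$. A rule is safe on all utilities if and only if, for each $s$, there is a centered $u$ with $\langle u,s\rangle\ge0$ and
$$(n-1)\,\mu_{|S|}\,\big(d_s(S)-1\big)=\ell_u(S)\qquad\text{for all }\varnothing\ne S\subsetneq N. \tag{1}$$
Its gain is then $\langle u,s\rangle/(n-1)$ on every utility with Shapley vector $s$. Consequently:

- If some $\mu_k=0$, every safe rule equals random selection at all budgets of positive weight.
- If all $\mu_k>0$, some safe rule has positive gain whenever the Shapley values are not all equal.

For uniform budgets, the best safe rule is very simple.

> **Shuffle and swap.** Order the data uniformly at random. If the last point has a larger Shapley value than the first, exchange the two.

Define half the Gini mean difference of $s$ by
$$\Gamma(s)=\frac1{n(n-1)}\sum_{i<j}|s_i-s_j|.$$

**Theorem 4.** On every utility $v$, shuffle and swap gains exactly $\Gamma(\phi(v))$. No rule that is safe on all utilities gains more on any $v$. If the Shapley values are distinct, every such rule with the same gain uses the same selection.

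**Underlying reasoning.** A safe rule must have zero gain on the null space of $\phi$, since otherwise a large multiple of a null utility would defeat it. This forces (1). Nonnegativity of the density then confines $u$ to a permutohedron, and the swap realizes its best vertex. All proofs are in Appendix B.

**Remark 1 (An example).** The following monotone utility has $\phi^\circ=(0.05,\,0,\,-0.05)$.

| $S$ | {1} | {2} | {3} | {1,2} | {1,3} | {2,3} | $N$ |
|---|---|---|---|---|---|---|---|
| $v(S)$ | 0.1 | 0.5 | 0 | 0.6 | 1 | 0.5 | 1 |

Top-$k$ selection has gain $-1/10$, while shuffle and swap has gain $+1/30$. This is consistent with the theorem of Wang et al. (2024). The Shapley vector does not determine an individual difference $v(S_1)-v(S_2)$, but it determines certain averages of such differences.

## 4. How Much Can Data Shapley Guarantee for Bounded Utilities?

The argument above uses arbitrarily large null utilities. Accuracy lies in $[0,1]$, and a rule can exploit this fact.

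### 4.1 A Ranking with a Quadratic Guarantee

> **Shuffle and cut.** The input is a centered vector $s$.
> 1. Draw a uniform sign $\xi\in\{\pm1\}$ and set $x_i=1+\xi ns_i/2$.
> 2. Place the data in uniformly random order around a circle. For each starting position $j$, compute the $n$ running totals of $x$ along one lap. Let $m_j$ be the positive part of the smallest total.
> 3. Start at $j$ with probability $m_j/n$ and list the points in order. If $\xi=-1$, reverse the list.

The numbers $m_j$ always sum to $n$, and running minima give all of them in $O(n)$ time (Lemma 10).

**Theorem 5.** For every bounded $v$ and every centered $s$, shuffle and cut satisfies
$$\operatorname{Gain}\ \ge\ \frac{n}{8(n-1)}\Big(\|\phi^\circ(v)\|^2-\|s-\phi^\circ(v)\|^2\Big).$$
In particular, with $s=\phi^\circ(v)$ it gains at least $\|\phi^\circ(v)\|^2/8$.

Thus exact Shapley values are unnecessary: any estimate of $\phi^\circ$ with relative error below one beats random selection. The theorem also shows that $\|\phi^\circ(v)\|^2\le8H(v)$ for every bounded utility.

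Using whichever of the two rules has the larger guarantee, we gain at least $\max\{\Gamma(\phi),\|\phi^\circ\|^2/8\}$. No safe rule does substantially better, even on the most favorable utility.

**Theorem 6.** If a Shapley-based rule is safe on bounded utilities, then on **every** bounded $v$ its gain is at most
$$8\,\Gamma(\phi(v))+C\,\|\phi^\circ(v)\|^2 .$$

### 4.2 The Exact Minimax Guarantee

Call $s$ *attainable* if $s=\phi^\circ(v)$ for some bounded $v$. For such $s$, define
$$G(s)=\max_d\ \min\{\operatorname{Gain}(d,v):\ v\text{ bounded},\ \phi^\circ(v)=s\}.$$
Revealing the mean of $\phi$ would not change $G$, because $v(N)$ affects neither $\phi^\circ$ nor the gain. Let
$$\Lambda(u)=\sum_k\mathbb E_k(1+\ell_u)_- .$$

**Theorem 7.**

(a) For every attainable $s$,
$$G(s)=\min\{H(v):v\text{ bounded},\ \phi^\circ(v)=s\}=\frac1{n-1}\max_{u\text{ centered}}\big(\langle u,s\rangle-\Lambda(u)\big).$$
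If $u$ is a maximizer, it is optimal to sample each size-$k$ subset with probability proportional to $(1+\ell_u)_+$.

(b) As $\eta\to0$,
$$\inf\Big\{\frac{G(s)}{\|s\|^2}:\ n\ge3,\ s\text{ attainable},\ 0<\|s\|\le\eta\Big\}\longrightarrow\frac14 .$$

(c) There is a sequence of MTM utilities $v(S)=\mathbb 1\{w[S]>0\}$ with $0<\|\phi^\circ(v)\|\to0$ and $H(v)\le(\frac12+o(1))\|\phi^\circ(v)\|^2$.

**Remark 2.** The utilities in (c) are threshold functions like the kernel classifiers considered by Wang et al. (2024), so top-$k$ selection is optimal for them. As a worst-case function of small $\|\phi^\circ\|$, the MTM assumption therefore at most doubles the guaranteed gain, asymptotically.

## 5. Can Another Semivalue Guarantee More?

The quadratic law comes from the very small and very large subsets, where $\ell_u$ fluctuates most. Beta(2,2) Shapley (Kwon & Zou, 2022) gives those subsets less weight. It is the semivalue with $p_j=6\int_0^1t^{j+1}(1-t)^{n-j}\,dt$.

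**Theorem 8.**

(a) Let $v$ be bounded, let $s$ be its centered Beta(2,2) value, and suppose $\eta=\|s\|>0$. Put $L=\ln(e+6/\eta)$ and $\theta=1/(2\eta\sqrt L)$. Sampling each size-$k$ subset with probability proportional to $(1+\theta s[S])_+$ gains at least
$$\frac{\eta}{24\sqrt{\ln(e+6/\eta)}} .$$

(b) For every $\eta\in(0,1/7]$ and all sufficiently large even $n$, there is a bounded $v$ such that $\|\psi^\circ(v)\|=\eta$ for every semivalue $\psi$, while $H(v)\le3\eta/\sqrt{\ln(1/\eta)}$.

**Remark 3 (Equal scores, different guarantees).** Take the additive utility in which half the points are worth $2/n$ and the rest are worth $0$. All semivalues return the same scores. By Theorem 6, every Shapley-based rule that is safe on bounded utilities gains $O(1/n)$ here. The safe Beta(2,2) rule gains $\Omega(1/\sqrt{n\log n})$. Top-$k$ selection, which is not safe, gains about $1/4$.

## 6. Conclusion & Limitations

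Data Shapley can be made strictly better than random selection without structural assumptions, provided its values are not all equal. The best safe gain is exactly $\Gamma(\phi)$ for real-valued utilities, and is of order $\Gamma(\phi)+\|\phi^\circ\|^2$ for bounded ones.

**Limitations.** The guarantees hold in expectation and on average over budgets. They can be small, and Theorem 6 shows that this is unavoidable. We have not optimized the constant $C$ in that theorem, and we report no experiments.

**Future works.** The rule in Theorem 7 samples each budget separately. For a single random ranking, our results place the best quadratic constant between $1/8$ and $1/4$. We do not know its value.

## Appendix A. Extended Related Works

**Data Shapley for selection.** The closest work is Wang et al. (2024), which builds on Bilodeau et al. (2024). We take from it the information model and the use of the null space. Chi et al. (2025) optimize the area under the selection curve, and prove a $(1-\kappa)^2$ approximation for top-$k$ selection under monotone submodular utilities of curvature $\kappa$. Tian et al. (2026) combine the Shapley vectors of individual validation points nonlinearly. Li et al. (2026) derive rankings from additive approximations. Bai and Zhi (2026) show that top-$k$ scoring is suboptimal in a latent-mode model. We know of no earlier guarantee over random selection that uses only Shapley values and holds for all utilities.

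**Borrowed ideas.** Requiring improvement over a baseline under every model consistent with the observations is familiar from safe policy improvement (Petrik et al., 2016). Lemma 2 also underlies the least-squares description of values (Ruiz et al., 1998). Lemma 10 is classical fluctuation theory (Kac, 1954; Spitzer, 1956; Takács, 1967). Lemma 11 adapts Kingman's (1962, 1970) waiting-time bounds to sampling without replacement. Theorem 8(a) follows the proof of the level-1 inequality (O'Donnell, 2014). We prove the versions that we use.

## Appendix B. Deferred Proofs

### B.1 Real-Valued Utilities

**Proof of Lemma 2.** By linearity, it suffices to treat $u=e_i-e_j$. Let $D_k$ be the average of $v(T\cup i)-v(T\cup j)$ over $T\subseteq N\setminus\{i,j\}$ with $|T|=k-1$. Grouping terms in the definition of $\psi$ gives
$$\psi_i-\psi_j=\sum_{T\subseteq N\setminus\{i,j\}}(p_{|T|}+p_{|T|+1})\big(v(T\cup i)-v(T\cup j)\big)=\sum_k\gamma_kD_k. \tag{2}$$
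A uniform size-$k$ set contains $i$ but not $j$ with probability $k(n-k)/(n(n-1))$. Hence $\mathbb E_k[\ell_uv]=D_k/(n-1)$. Taking $v(S)=\mathbb 1\{i\in S\}$ in (2) gives $\sum_k\gamma_k=1$. For the Shapley weights, $\gamma_k=1/(n-1)$. ∎

By Lemma 2, $\phi^\circ(v)$ depends only on the values of $v$ on nonempty proper subsets, and it is unchanged when a constant is added to those values. The same is true of the gain. Below we often specify utilities only on such subsets.

**Proof of Theorem 3.** Fix $s$. The affine space $\{v:\phi(v)=s\}$ is nonempty, since it contains $v(S)=s[S]$. If the linear functional $\operatorname{Gain}(d_s,\cdot)$ is nonnegative on this space, it vanishes on $\ker\phi$. It therefore equals $\langle u,\phi(\cdot)\rangle/(n-1)$ for some $u\in\mathbb R^n$.

The utility $\mathbb 1\{S=N\}$ has zero gain and Shapley vector $\mathbf 1/n$, so $u$ is centered. Applying Lemma 2 and comparing the coefficients of $v(S)$ gives (1). Safety gives $\langle u,s\rangle\ge0$. Conversely, (1) and Lemma 2 give the stated gain.

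If $\mu_k=0$, then (1) says that $u[S]=0$ whenever $|S|=k$. Exchanging one element shows that all $u_i$ are equal, so $u=0$. If all $\mu_k>0$, take $u$ to be a positive multiple of $s^\circ$, small enough that (1) defines a nonnegative density. ∎

**Proof of Theorem 4.** Let $s=\phi(v)$ and suppose $s_i>s_j$. The shuffle puts $j$ first and $i$ last with probability $1/(n(n-1))$. The swap then changes the size-$k$ prefix from $T\cup j$ to $T\cup i$, where $T$ is a uniform subset of $N\setminus\{i,j\}$ of size $k-1$. By (2), the expected change averaged over $k$ is $s_i-s_j$. Summing over pairs gives $\Gamma(s)$.

For any safe rule, Theorem 3 gives $d_s=1+\ell_u$. Since $d_s(N\setminus S)=1-\ell_u(S)\ge0$, we have $u[S]\le k(n-k)/n$ whenever $|S|=k$. Relabel so that $s_1\ge\dots\ge s_n$. Summation by parts gives
$$\langle u,s\rangle=\sum_k(s_k-s_{k+1})\,u[\{1,\dots,k\}]\le\sum_k(s_k-s_{k+1})\frac{k(n-k)}n=(n-1)\Gamma(s).$$
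If the $s_i$ are distinct, equality determines every $u[\{1,\dots,k\}]$, and hence $d_s$. ∎

### B.2 Four Lemmas

**Lemma 9.** Suppose $d\le1+g+e$, where $e\ge0$ and $\mathbb E_kg=0$ for all $k$. Then, for every bounded $v$,
$$(n-1)\operatorname{Gain}(d,v)\ge\sum_k\mathbb E_k[gv]-\sum_k\mathbb E_ke .$$

*Proof.* Since $\mathbb E_k(d-1-g)=0$ and $0\le1-v\le1$,
$$\mathbb E_k[(d-1-g)v]=-\mathbb E_k[(d-1-g)(1-v)]\ge-\mathbb E_ke .$$
Sum over $k$. ∎

If $d$ is proportional to $(1+g)_+$ at each budget, its normalizing constant is at least $\mathbb E_k(1+g)=1$. The lemma then applies with $e=(1+g)_-$.

**Lemma 10.** For a real sequence $x_1,\dots,x_m$ with partial sums $Z_j$, where $Z_0=0$, let $F=(\min_{1\le j\le m}Z_j)_+$. The sum of $F$ over the $m$ cyclic rotations of the sequence is $(Z_m)_+$. Consequently, under a uniformly random reordering,
$$\mathbb EF=\frac{(Z_m)_+}m,\qquad \mathbb E\max_{0\le j\le m}Z_j=\sum_{j=1}^m\frac{\mathbb E(Z_j)_+}j. \tag{3}$$

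*Proof.* If $Z_m\le0$, every rotation has $F=0$. Otherwise, extend the sequence periodically and put $L_j=\min_{i\ge j}Z_i$. The rotation starting after position $j$ has
$$F=(L_{j+1}-Z_j)_+=L_{j+1}-L_j .$$
These terms sum to $L_m-L_0=Z_m$. Averaging gives the first identity in (3).

At step $j$, the running maximum increases by $(\min_{0\le i<j}(Z_j-Z_i))_+$. This is $F$ evaluated on the first $j$ terms in reverse order. Given the set of those terms, its expectation is $(Z_j)_+/j$, which proves the second identity. ∎

For centered $u$, write $a(S)=\bar u(S)$ and $b(S)=-\bar u(N\setminus S)$. These have the same sign, and $\ell_u=a+b$.

**Lemma 11.** For every centered $u$,
$$\frac1{2n}\sum_i(u_i-1)_+^2\ \le\ \sum_k\mathbb E_k\big[(a-1)_+(1+b)\big]\ \le\ \frac{\|u\|^2}{2n}.$$

*Proof.* Let $\pi$ be a uniform ordering of $N$, and extend $X_j=u_{\pi(j)}-1$ periodically to all integers $j$. Define
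$$W_j=\max_{m\ge0}\,(X_j+X_{j-1}+\dots+X_{j-m+1}).$$
A full period sums to $-n$, so the maximum is attained at some $m\le n-1$. We have $W_j=(W_{j-1}+X_j)_+$, and by cyclic symmetry all the $W_j$ have the same law.

Put $W=W_{n-1}$, $X=X_n$ and $I=(W+X)_-$. Then
$$W_n=W+X+I,\qquad W_n^2+I^2=(W+X)^2 .$$
Taking expectations gives $\mathbb EI=1$ and
$$-2\,\mathbb E[WX]=\mathbb EX^2-\mathbb EI^2 .$$
Since $\mathbb EI^2\ge1$ and $\mathbb EX^2=1+\|u\|^2/n$, the right side is at most $\|u\|^2/n$. Since $0\le I\le X_-$, it is at least $\mathbb EX_+^2$.

It remains to identify $-\mathbb E[WX]$. Let $T_k=\{\pi(n-1),\dots,\pi(n-k)\}$. Given $\pi(n)$, the variable $W$ is the largest partial sum of the other terms in uniformly random order. By (3),
$$\mathbb E[W\mid\pi(n)]=\sum_k\mathbb E[(a(T_k)-1)_+\mid\pi(n)].$$
Multiply by $-X=1-u_{\pi(n)}$, take expectations, and use $\mathbb E[-X\mid T_k]=1+b(T_k)$. The result is the middle expression of the lemma. ∎

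Since $a>1$ implies $b>0$, applying the upper bound to $u$ and to $-u$ yields
$$\sum_k\mathbb E_k\big(|\bar u(S)|-1\big)_+\le\frac{\|u\|^2}n. \tag{4}$$

**Lemma 12.** For every centered $u$ and real $\lambda$,
$$\mathbb E_k\,u[S]^4\le\frac{24\min(k,n-k)}n\|u\|^4,\qquad \mathbb E_k\exp(\lambda u[S])\le\exp(\lambda^2\|u\|^2).$$

*Proof.* By taking complements, assume $k\le n/2$. Draw distinct points $i_1,\dots,i_k,j_1,\dots,j_k$ uniformly. Put $S=\{i_1,\dots,i_k\}$ and $D=\sum_m(u_{i_m}-u_{j_m})$. Then $u[S]=\frac{n-k}n\,\mathbb E[D\mid S]$.

Given the unordered pairs, $D$ is a sum with independent uniform signs. Its variance $Q$ satisfies $Q\le2\|u\|^2$ and $\mathbb EQ\le4k\|u\|^2/n$. Its fourth moment is at most $3Q^2$, and its moment generating function is at most $\exp(\lambda^2Q/2)$. Jensen's inequality gives both claims. ∎

### B.3 Shuffle and Cut

**Proof of Theorem 5.** Put $y=ns/2$. When $\xi=1$, we have $x=\mathbf 1+y$ and $x[N]=n$. Every ordering arises by rotation from $n$ initial orderings. So the output has density $F$ with respect to a uniform ordering, where $F$ is as in Lemma 10.

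Restricting the minimum in $F$ to the first $k$ partial sums can only increase it. By (3), the size-$k$ prefix therefore has density at most
$$\frac{(x[S])_+}{k}=\big(1+\bar y(S)\big)_+ .$$
When $\xi=-1$, the prefix is the complement of a size-$(n-k)$ prefix of the unreversed list. Its density is at most $(1-\bar y(N\setminus S))_+$.

Averaging the two cases gives $d\le1+\ell_{y/2}+e$, where
$$e(S)=\tfrac12\big(1+\bar y(S)\big)_-+\tfrac12\big(1-\bar y(N\setminus S)\big)_- .$$
Replacing $S$ by its complement in the second term and using (4),
$$\sum_k\mathbb E_ke=\tfrac12\sum_k\mathbb E_k(|\bar y(S)|-1)_+\le\frac{\|y\|^2}{2n}.$$
Lemmas 2 and 9 now give
$$(n-1)\operatorname{Gain}\ge\frac n4\langle s,\phi^\circ\rangle-\frac n8\|s\|^2=\frac n8\big(\|\phi^\circ\|^2-\|s-\phi^\circ\|^2\big).\qquad∎$$

### B.4 Optimality for Bounded Utilities

For centered $s$, consider the linear program
$$M(s)=\min\Big\{\sum_k\mathbb E_kr:\ 0\le r\le1,\ \phi^\circ(r)=-s\Big\},$$
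with value $+\infty$ if it is infeasible. By Lemma 2, its Lagrangian is $\langle u,s\rangle+\sum_k\mathbb E_k[r(1+\ell_u)]$. Minimizing over $0\le r\le1$ and applying linear programming duality gives
$$M(s)=\sup_{u\text{ centered}}h(u),\qquad h(u):=\langle u,s\rangle-\Lambda(u). \tag{5}$$
The supremum is attained when it is finite. Since $\ell_u(N\setminus S)=-\ell_u(S)$, we also have
$$\Lambda(u)=\tfrac12\sum_k\mathbb E_k(|\ell_u|-1)_+ . \tag{6}$$

**Lemma 13.** If $s$ is centered and $\|s\|\le c$, then $M(s)\le\|s\|_1+Cn\|s\|^2$.

*Proof.* Put $\eta=\|s\|$. If $\eta\le1/n$, take $r(\{i\})=(n-1)(s_i)_-$ and $r(N\setminus i)=(n-1)(s_i)_+$, with $r=0$ elsewhere. By Lemma 2 this is feasible, and its cost is at most $\|s\|_1$. From now on assume $\eta>1/n$.

*Step 1: a lower bound on $\Lambda$.* Let $V=V(u)=\frac1n\sum_i(|u_i|-1)_+^2$. The lower bound in Lemma 11, applied to $u$ and $-u$, gives
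$$\frac V2\le\sum_k\mathbb E_k\big[(|a|-1)_+(1+|b|)\big].$$
We have $(|\ell_u|-1)_+\ge(|a|-1)_++(|b|-1)_+$. By (6) and complementation, $\sum_k\mathbb E_k(|a|-1)_+\le\Lambda(u)$. So the sets with $|b|\le1$ contribute at most $2\Lambda(u)$.

Any other contributing set has $|a|>1$ and $|b|>1$, hence $|u[S]|>\max(k,n-k)\ge n/2$. On such a set, the integrand is at most
$$2|ab|=\frac{2u[S]^2}{k(n-k)}\le\frac{16\,u[S]^4}{n^3\min(k,n-k)} .$$
By Lemma 12, these sets contribute at most $384\|u\|^4/n^3$ in total. Since $\|u\|^4\le8n^2(V^2+1)$, we obtain
$$\Lambda(u)\ge\frac V4-\frac{K(V^2+1)}n,\qquad K=1536 .$$

*Step 2: an upper bound on $h$.* Let $V_0=n/(8K)$. We have $\langle u,s\rangle\le\|s\|_1+\eta\sqrt{nV}$ and $1/n\le n\eta^2$. Hence, whenever $V\le V_0$,
$$h(u)\le\|s\|_1+\eta\sqrt{nV}-\frac V8+Kn\eta^2\le\|s\|_1+(K+2)\,n\eta^2 .$$
When $V=V_0$, the middle expression is at most $n\big(2\eta+K\eta^2-1/(64K)\big)$. This is negative if $c$ is small enough.

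If $V(u)>V_0$, choose $\lambda\in(0,1)$ with $V(\lambda u)=V_0$. Since $h$ is concave and $h(0)=0$, we get $\lambda h(u)\le h(\lambda u)<0$. The lemma follows from (5). ∎

**Proof of Theorem 6.** Let $s=\phi^\circ(v)$, and let $d$ be the selection used at $\phi(v)$. If $\|2s\|>c$, the gain is at most $1\le4\|s\|^2/c^2$.

Otherwise $M(2s)$ is finite by Lemma 13. Let $r$ attain it, and define, on nonempty proper subsets,
$$v_0=\frac34-\frac r2,\qquad v'=\frac{4v_0-v}3 .$$
Set $v'(\varnothing)=0$ and $v'(N)=v(N)$. Since $v_0$ takes values in $[\frac14,\frac34]$, the utility $v'$ is bounded. Also $\phi^\circ(v_0)=s$, so $\phi(v')=\phi(v)$.

The rule therefore uses $d$ on $v'$ too, and safety gives $\operatorname{Gain}(d,v')\ge0$. By linearity,
$$\operatorname{Gain}(d,v)\le4\operatorname{Gain}(d,v_0)\le4H(v_0)\le\frac{2M(2s)}{n-1}\le\frac{4\|s\|_1}{n-1}+C\|s\|^2 .$$
Finally, $\sum_j|s_i-s_j|\ge n|s_i|$ for centered $s$, so $\|s\|_1\le2(n-1)\Gamma(s)$. ∎

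**Proof of Theorem 7.** *Part (a).* If $s=\phi^\circ(v)$ with $v$ bounded, then $r=1-v$ is feasible, so $M(s)$ is finite. Let $u$ maximize $h$. By Lemmas 2 and 9, the selection proportional to $(1+\ell_u)_+$ guarantees a gain of $M(s)/(n-1)$.

Conversely, let $r$ attain $M(s)$. Then $1-r$ has centered Shapley vector $s$ and headroom at most $M(s)/(n-1)$. No gain exceeds the headroom, so the three quantities in (a) agree.

*Lower bound in (b).* Let $0<\delta<1/2$. By (6) and symmetry,
$$\Lambda(u)\le\sum_{k\le n/2}\mathbb E_k(|\ell_u|-1)_+ .$$
For $k\le\delta n$, use $|\ell_u|\le|\bar u(S)|/(1-\delta)$ and (4). For $\delta n<k\le n/2$, use $(|\ell_u|-1)_+\le\ell_u^4\le16u[S]^4/k^4$ and Lemma 12. This gives
$$\Lambda(u)\le\frac{\|u\|^2}{n(1-\delta)^2}+\frac{192\|u\|^4}{\delta^3n^3}.$$
Taking $u=ns/2$ and $\delta=\|s\|^{1/2}$ in part (a) yields $G(s)\ge\big(\frac14-C\|s\|^{1/2}\big)\|s\|^2$ for small $\|s\|$, uniformly in $n$.

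*Upper bound in (b), and part (c).* Let $n$ be even, and let $z$ be a centered unit vector with entries $\pm n^{-1/2}$. Fix $\varepsilon>0$, and define
$$v(S)=\mathbb 1\{g(|S|/n)+\varepsilon z[S]>0\},$$
where $g(t)=t(1-t)$ or $g(t)=t$.

When $k/n\to t\in(0,1)$, the hypergeometric central limit theorem gives $-z[S]\Rightarrow\sqrt{t(1-t)}\,Z$, with $Z$ standard normal. Let
$$J=\{t\in(0,1):\ g(t)\le\varepsilon Z\sqrt{t(1-t)}\},$$
which is empty if $Z\le0$, and let $|J|$ be its length. Since $H(v)\le\frac1{n-1}\sum_k\mathbb E_k(1-v)$, dominated convergence gives
$$\limsup_nH(v)\le\mathbb E|J| .$$
By Lemma 2, $\|\phi^\circ(v)\|\ge\langle z,\phi(v)\rangle=\sum_k\mathbb E_k[-\ell_z(1-v)]$. The integrands are nonnegative, so Fatou's lemma gives
$$\liminf_n\|\phi^\circ(v)\|\ge\mathbb E\Big[Z\int_J\frac{dt}{\sqrt{t(1-t)}}\Big].$$
We now let $\varepsilon\to0$, using $\mathbb EZ_+^2=1/2$.

- Let $g(t)=t(1-t)$. Then $|J|\le4\varepsilon^2Z_+^2$ and $|J|/\varepsilon^2\to2Z_+^2$, so $\mathbb E|J|=(1+o(1))\varepsilon^2$. The set $J$ contains both end intervals of length $\min(\varepsilon^2Z_+^2,\frac12)$. So the inner integral is at least $4\min(\varepsilon Z_+,2^{-1/2})$, and the lower limit of the norm is at least $(2-o(1))\varepsilon$.
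- Let $g(t)=t$. Then $|J|\le\varepsilon^2Z_+^2$, so $\mathbb E|J|\le\varepsilon^2/2$. The inner integral equals $2\arctan(\varepsilon Z_+)$, so the lower limit of the norm is at least $(1-o(1))\varepsilon$. This utility is MTM, with $w_i=1/n+\varepsilon z_i$.

Choosing $n$ large for each $\varepsilon$, the ratio $H(v)/\|\phi^\circ(v)\|^2$ is at most $\frac14+o(1)$ in the first case and $\frac12+o(1)$ in the second. In both cases $\|\phi^\circ(v)\|^2\le8H(v)\to0$ by Theorem 5. Since $G(\phi^\circ(v))\le H(v)$, parts (b) and (c) follow. ∎

### B.5 Extension to Semivalues

**Proof of Theorem 8.** *Part (a).* For Beta(2,2), we have $\gamma_k=6k(n-k)/(n(n^2-1))$. Lemma 2 with $u=s$ gives
$$\sum_k\mathbb E_k\big[s[S]\,v(S)\big]=\frac{n+1}6\,\eta^2 .$$
Apply the inequality $t_-\le\exp(-\lambda t-1)/\lambda$ with $\lambda=2L$. By Lemma 12 and $L\ge1$,
$$\mathbb E_k(1+\theta s[S])_-\le\frac{\exp(-2L+4L^2\theta^2\eta^2-1)}{2L}=\frac{\exp(-L-1)}{2L}\le\frac\eta{24\sqrt L}.$$
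Lemma 9 with $g(S)=\theta s[S]$ now gives
$$\operatorname{Gain}\ge\frac{\theta\eta^2}6-\frac\eta{24\sqrt L}=\frac\eta{24\sqrt L}.$$

*Part (b).* Let $z$ be as in the previous proof. On subsets of size $k$, put
$$\sigma_k^2=\mathbb E_kz[S]^2=\frac{k(n-k)}{n(n-1)}\le\frac38,\qquad Z_k=\frac{z[S]}{\sigma_k}.$$
Then $(n-1)\ell_z=Z_k/\sigma_k$. Choose $\tau>0$ at which the standard normal density equals $\eta$. Since $\eta\le1/7$, we have $\tau^2\ge\ln(1/\eta)$. A standard normal $Z$ satisfies $\mathbb E[-Z\,\mathbb 1\{Z\le-\tau\}]=\eta$ and $\Pr(Z\le-\tau)\le\eta/\tau$.

As $\min(k,n-k)\to\infty$, the variables $Z_k$ converge in law to $Z$. They are uniformly integrable because they have unit variance. So there is $k_0=k_0(\eta)$ such that $\min(k,n-k)\ge k_0$ implies
$$\beta_k:=\frac{\mathbb E_k[-Z_k\mathbb 1\{Z_k\le-\tau\}]}{\sigma_k}\ge\eta,\qquad \Pr(Z_k\le-\tau)\le\frac{2\eta}\tau .$$
At these budgets, define $v=1-(\eta/\beta_k)\mathbb 1\{Z_k\le-\tau\}$. At the other budgets, define $v(S)=\frac12+\eta z[S]$. There $|z[S]|\le k_0/\sqrt n$, so $v$ is bounded for large $n$.

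At every budget, $(n-1)\mathbb E_k[\ell_zv]=\eta$. A centered $u$ orthogonal to $z$ sums to zero on each of the two level sets of $z$. Since $v$ is invariant under permutations within those sets, $\mathbb E_k[\ell_uv]=0$. By Lemma 2, every semivalue therefore has $\psi^\circ(v)=\eta z$. Finally, for large $n$,
$$H(v)\le\frac{2\eta}\tau+\frac{2k_0}{n-1}\le\frac{3\eta}{\sqrt{\ln(1/\eta)}}.\qquad∎$$
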